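# The Cost of Block Low-Rank Attention in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention on $n$ queries and $n$ keys in three dimensions can be evaluated quickly because its matrix splits into disjoint blocks of small approximate rank. Charge each block its rank times its total number of rows and columns. At error $n^{-10}$, we prove that the best splitting has worst-case cost $n\log^{4\pm o(1)}n$. The lower bound allows data-dependent blocks with arbitrary real factors, and its input has logarithmic-bit coordinates. The upper bound holds for all real inputs. It measures the representation, not the time to find it.

We also determine the trade-off between keys and queries. For $w$ between a fixed power of $\log n$ and a small power of $n$, an average cost of $w$ per key gives an optimal worst-case cost of $\Theta((\log n/\log w)^4)$ per query. Finally, reading $O(\sqrt{\log n})$ summaries per query forces total summary size $n2^{\Omega(\sqrt{\log n})}$, even with overlaps and subtraction. This matches the sampled-hull algorithm. The lower bounds concern these representations and do not apply to every word-RAM algorithm.

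## 1 Introduction

Queries $q_i\in\mathbb R^3$ and keys $k_j\in\mathbb R^3$ define the attention matrix

$$A_{ij}=\frac{e^{\langle q_i,k_j\rangle}}{\sum_{j'=1}^n e^{\langle q_i,k_{j'}\rangle}},\qquad i,j=1,\dots,n. \tag{1}$$

The output on values $v\in[-1,1]^n$ is $Av$. The sampled-hull algorithm of [1] approximates it to error $n^{-10}$ in time $n2^{O(\sqrt{\log n})}$. It summarises sets of keys by their moments and shares each summary among many queries. Each shared summary replaces a rectangle of $A$ by a low-rank matrix. We ask how far any choice of rectangles and summaries can go.

A *block approximation of precision $P$* consists of disjoint rectangles $I_\beta\times J_\beta$, each carrying a real matrix $B_\beta$ of rank $\rho_\beta\ge1$. The matrix that equals $B_\beta$ on each rectangle, and zero elsewhere, must be within $2^{-P}$ of $A$ in every entry. The *load* of a query or key is the sum of the ranks of the blocks containing it. The *query cost* is $\sum_\beta\rho_\beta|I_\beta|$, and the *key cost* is $\sum_\beta\rho_\beta|J_\beta|$. Their sum is the *cost*. It counts the multiplications used to apply the factored blocks to a value vector.

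Logarithms have base two, and $n$ is sufficiently large throughout. An input is *admissible* if it meets the conditions of [1]: rational coordinates of magnitude at most $n^{10}$, with at most $40\lceil\log n\rceil$ bits each. Put $c=1/20000$.

**Theorem 1.1 (Total cost).** Let $2\log n\le P\le n^{c/30}$. For some admissible input, every block approximation of precision $P$ has cost

$$\Omega\!\left(n\,\frac{\log n}{\log P}\Big(\frac{P}{\log P}\Big)^{3}\right).$$

Every real input has a block approximation of precision $P$ and cost at most $n\log n\cdot P^{3+o(1)}$.

Output error $n^{-10}$ for all value vectors requires precision $10\log n$, and it follows from precision $11\log n$. At this error the worst-case cost is therefore

$$n\log^{4\pm o(1)}n. \tag{2}$$

Spending more on the keys makes queries cheaper. The next theorem gives the rate up to a constant factor.

**Theorem 1.2 (Key–query trade-off).** Let $P\ge2\log n$ and $P^{30}\le w\le n^c$, and put

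$$\tau=\frac{\log n}{\log w}\Big(\frac{P}{\log w}\Big)^{3}.$$

1. Every real input has a block approximation of precision $P$ with key cost at most $nw$ and every query load $O(\tau)$.
2. For some admissible input, every block approximation of precision $P$ and key cost at most $nw$ has query cost $\Omega(n\tau)$.

The last result permits overlaps and cancellation. Put $T=32\lceil\log(n+2)\rceil$. A *cap matrix* is a zero–one matrix that is one where the score is within $T$ of its row maximum, and zero where it is more than $7T$ below that maximum. Its rows are the enlarged caps of [1, Lemma 2.2].

**Theorem 1.3 (Few summaries per query).** Let $1\le t\le\log n/(4\log\log n)$ be an integer. There is an admissible input with the following property. Let $M$ be a cap matrix, or any matrix within $n^{-10}$ of $A$ entrywise. If $M=\Phi\Psi$ over the reals and each row of $\Phi$ has at most $t$ nonzero entries, then $\Psi$ has $\Omega(n^{1+1/t}/t^2)$ nonzero entries.

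The rows of $\Psi$ are the summaries. The algorithm of [1] reads $O(\sqrt{\log n})$ summaries per query and scans keys to form them. For that number of reads, its total summary size $n2^{O(\sqrt{\log n})}$ is optimal up to the constant in the exponent.

### Previous work.

Gupta, Huang, Saha, Xu, and Ye [7] combine truncation with polynomial moments to obtain time $\tilde O(n^{2-1/d})$ in fixed dimension $d$. Independently of [1], Huang and Chen [10] obtain expected time $\tilde O(n)$ for $d=3$. Their hidden factor is an unspecified polynomial in the input bit length and the logarithms of the other parameters. What remains in dimension three is thus the power of the logarithm. Equation (2) determines it for block approximations, with no dependence on coordinate size.

Our cost is, up to normalisation, Tyrtyshnikov's mosaic rank [14]. It also measures the storage of Hackbusch's hierarchical matrices [8]. Sui, Zhang, and Tang [13] study the rank of a single global approximation to attention. The conditional lower bound of Alman and Song [2] needs growing dimension. Erickson's $\Omega(n^{4/3})$ bound for halfspace emptiness by partitioning algorithms [5] needs dimension five. We know of no earlier superlinear lower bound for block approximations of three-dimensional attention.

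Our level-by-level counting resembles the arguments of Fredman and Saks [6] and of Alstrup, Husfeldt, and Rauhe [3]. The upper bounds use the frames and nonnegative deficit formula of [1]. They add planar separators, which Chan and Tsakalidis [4] use for shallow cuttings, and a variant of Rokhlin's scale decomposition for Laplace sums [12].

### Where the four logarithms come from.

Three logarithms come from the number of monomials of degree about $\log n$ in three variables. The fourth comes from a tree. We place queries at its leaves and keys at its nodes, so that each query gives appreciable weight only to its ancestors. Different levels need blocks of different heights.

The difficulty is to make these two costs multiply. The natural construction puts the queries on a cone over a parabola. This surface satisfies a quadratic equation, which removes one factor from the monomial count. We therefore roughen the parabola at every scale. The perturbations preserve the ancestor relation, but no polynomial of the relevant degree can then be very small on many queries of a subtree.

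## 2 Numerical tools

For a polynomial $p$, let $\|p\|$ be the largest absolute value of a coefficient. Let $b$ be a sufficiently large integer.

**Lemma 2.1 (Small values on a grid).** Let $G_1,G_2,G_3\subset[0,1]$ each consist of $b$ points at mutual distance at least $4b^{-4}$. If $F$ has degree at most $m$ in each variable, then $|F|\ge b^{-12m}\|F\|$ on all but a $3m/b$ fraction of $G_1\times G_2\times G_3$.

Let $g$ be even with $2\le g\le b$, and put $\eta=b^{-110}$. Call a finite set $U\subset[0,1]^3$ *norming* if $\max_U|p|\ge b^{-25g}\|p\|$ for every real polynomial $p$ of total degree at most $g$.

**Lemma 2.2 (Norming sets force rank).** Let $U$ and $V$ be norming. Every matrix within $\eta^g$ entrywise of $(e^{\eta\langle\omega,z\rangle})_{\omega\in U,z\in V}$ has rank at least $\binom{g/2+3}{3}$.

Appendix A proves both lemmas. For the upper bounds, call a matrix a *frame block* if its entries have the form

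$$\gamma_i\exp\Big(-\sum_{a=1}^3\lambda_{ia}z_{ja}\Big),\qquad 0\le\gamma_i\le1,\quad\lambda_{ia},z_{ja}\ge0. \tag{3}$$

**Lemma 2.3 (Approximating a frame block).** Let $P\ge2\log n$, and let $2\le r\le n$ be an integer. A frame block with at most $n$ rows and $n$ columns has a block approximation of precision $P+1$ with query loads $O((P/\log r)^3)$ and key loads $O((rP\log P)^3)$.

The proof is in Appendix B. It needs no bound on the numbers $\lambda_{ia}$ and $z_{ja}$.

## 3 A tree of keys over a rough parabola

Consider the complete $b$-ary tree of depth $D$. A node at depth $a$ is a word $u=(i_1,\dots,i_a)$ with letters in $\{0,\dots,b-1\}$. Every node counts as its own ancestor. For each position $s$ and letter $i$, choose an offset

$$\xi_{s,i}\in\{j/(4b^3):0\le j<b\}.$$

With $\delta=b^{-2}$, define

$$x_u=\sum_{s=1}^a\delta^{s-1}\frac{i_s}{b},\qquad d_u=\sum_{s=1}^a\delta^{2(s-1)}\xi_{s,i_s}.$$

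Any sums of these two forms lie in $[0,1]$ and $[0,1/(4b^2)]$, respectively.

A leaf $l$ and a scale $\sigma\in[1/4,1/2)$ give the query

$$q_{l,\sigma}=\sigma\,(1,\;x_l,\;x_l^2+d_l).$$

Its local coordinates at a node $u$ of depth $a$ are

$$X=\frac{x_l-x_u}{\delta^a},\qquad E=\frac{d_l-d_u}{\delta^{2a}},\qquad Y=X^2+E.$$

The vector $\omega=\sigma(1,X,Y)$ equals $L_uq_{l,\sigma}$, where $L_u$ has rows

$$(1,0,0),\qquad\delta^{-a}(-x_u,1,0),\qquad\delta^{-2a}(x_u^2-d_u,\,-2x_u,\,1).$$

For a label $z\in[0,1]^3$, define the key $k_{u,z}=L_u^{\mathsf T}(\eta z-(0,0,1))$. Its coordinates have magnitude at most $6b^{4D}$, and

$$\langle q_{l,\sigma},k_{u,z}\rangle=\eta\langle\omega,z\rangle-\omega_3. \tag{4}$$

**Lemma 3.1 (Queries see their ancestors).** If $u$ is an ancestor of $l$, then $\omega\in[0,1]^3$ and the score (4) lies in $[-1,1]$. Otherwise the score is at most $-b$.

*Proof.* In the first case $0\le X\le1$ and $0\le E\le1/(4b^2)$, which gives both claims.

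Otherwise, let the words first differ at position $s\le a$. Then

$$|x_l-x_u|\ge\delta^{s-1}(1/b-\delta)=\delta^s(b-1),\qquad|d_l-d_u|\le\delta^{2s}b^2/4.$$

Hence $|X|\ge b-1$ and $|E|\le X^2/2$. It follows that $Y\ge X^2/2\ge|X|\ge1$. The score is at most $\sigma Y(3\eta-1)\le-(b-1)^2/16\le-b$. ∎

Our inputs will contain a root key, will be padded with zero keys, and will have $b\ge\log^2n$. Every denominator in (1) then lies between $1/e$ and $en$. For the keys attached to nodes, this gives

$$A_{ij}\ge\frac1{8n}\ \text{ for ancestor pairs},\qquad A_{ij}\le n^{-10}\ \text{ for the other pairs}. \tag{5}$$

We now choose the offsets. Write $\mathcal G_N=\{i/(bN):0\le i<bN\}$. This is a disjoint union of $N$ translates of $\mathcal G_1$. Put $\theta=b^{-1/4}$.

**Lemma 3.2 (Dense subsets are norming).** Suppose $2g\le b^{1/10}$, and give every leaf all scales in $(1+\mathcal G_N)/4$. The offsets can be chosen so that the following hold.

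1. For every internal node $u$, any set containing more than a $\theta$ fraction of the queries below $u$ has a norming image under $L_u$.
2. For every $N'\ge1$, any set containing more than a $\theta$ fraction of $\mathcal G_{N'}\times\mathcal G_1\times\mathcal G_1$ is norming.

*Proof.* The second claim follows by applying Lemma 2.1 to each translate of $\mathcal G_1^3$.

For the first claim, put $m=2g$ and choose the offsets from position $D$ back to position $1$. Suppose those after position $a+1$ are fixed. A leaf below a depth-$a$ node has

$$X=i/b+\delta X',\qquad E=\xi_{a+1,i}+\delta^2E'.$$

Here $i$ is its next letter, and $(X',E')$ depends only on the later letters. This description is the same for all nodes of depth $a$. Choose the $b$ offsets $\xi_{a+1,i}$ independently and uniformly.

Fix a polynomial $F(\sigma,X,E)$ with $\|F\|=1$ and degree at most $m$ in each variable. Call a query *small* if $|F|<b^{-12m}$ there. Draw a uniform query below the node, and condition on its later letters and on the translate containing its scale. Including the randomness of the offsets, $(\sigma,X,E)$ is then uniform on a grid to which Lemma 2.1 applies. Thus the expected fraction of small queries is at most $3m/b\le\theta/2$.

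This fraction is an average of $b$ independent variables in $[0,1]$, one for each $i$. By Hoeffding's inequality, it exceeds $\theta$ with probability at most $e^{-\sqrt b/2}$.

Consider all such $F$ whose coefficients are multiples of $b^{-13m}$. Their number is at most

$$(3b^{13m})^{(m+1)^3}=e^{O(m^4\log b)}=e^{o(\sqrt b)}.$$

Some choice of offsets therefore works for all of them. Rounding the coefficients of any other norm-one polynomial preserves its norm. It changes the values on $[0,1]^3$ by at most $(m+1)^3b^{-13m}\le b^{-12m}/2$. Hence every $F$ of these degrees satisfies

$$|F|\ge b^{-24g}\|F\|/2$$

on all but a $\theta$ fraction of the queries below the node.

Given $p$ of total degree at most $g$, take $F(\sigma,X,E)=p(\sigma,\sigma X,\sigma(X^2+E))$. The polynomial $F(\sigma,X,Y-X^2)=p(\sigma,\sigma X,\sigma Y)$ has the same coefficients as $p$. Expanding the powers of $Y-X^2$ gives $\|p\|\le(g+1)2^g\|F\|\le4^g\|F\|$. Thus $|p(\omega)|\ge b^{-25g}\|p\|$ on all but a $\theta$ fraction of these queries. ∎

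## 4 Every level needs its own blocks

*Proof of Theorem 1.2(2).* Set

$$b=\lceil w^{12}\rceil,\qquad D=\Big\lfloor\frac{\log n}{4\log b}\Big\rfloor,\qquad g=2\Big\lfloor\frac{P}{660\log b}\Big\rfloor,\qquad R=\binom{g/2+3}{3}.$$

Then $b\le n^{1/1000}$, $4\le2g\le b^{1/10}$, $\theta\le w^{-3}$, and $DR=\Omega(\tau)$. Also,

$$8n2^{-P}\le2^{-P/3}\le\eta^g. \tag{6}$$

Use the queries and offsets of Lemma 3.2 with $N=\lfloor n/b^{D+1}\rfloor$. At each node of depth $a<D$, place the keys with labels in $\mathcal G_{N'}\times\mathcal G_1\times\mathcal G_1$, where $N'=\lfloor n/(Db^{a+3})\rfloor$. Pad both lists to length $n$, using copies of one query and zero keys. Coordinates have magnitude at most $6n$ and denominators at most $16nb^{4D+111}\le n^3$. The input is admissible.

Let $Q_u$ be the queries below $u$, and let $K_u$ be the keys at $u$. Padding is excluded from both. At depth $a$, their sizes $n_a$ and $m_a$ satisfy

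$$b^an_a\ge n/2,\qquad b^am_a\ge n/(2D),\qquad n_a=b\,n_{a+1}.$$

Take a block approximation of key cost at most $nw$. We may assume its query cost is also at most $nw$, since $w\ge\tau$.

Fix $a<D$. The rectangles $Q_u\times K_u$ at this depth contain $b^an_am_a$ pairs. By (5), each pair lies in a block.

A block of rank $\rho$ meets at most $\rho$ of these rectangles. To see this, choose one of its pairs in each rectangle that it meets. The resulting square submatrix has order at most $b^D\le n^{1/4}$. Its diagonal entries are at least $1/(8n)-n^{-2}$, and its other entries have magnitude at most $2n^{-2}$. It is strictly diagonally dominant, hence nonsingular.

Consider a pair of $Q_u\times K_u$ in a block $I\times J$. Discard it in any of the following cases.

1. **$|I\cap Q_u|\le\theta n_a$.** A block contains at most $\theta n_a|J|$ such pairs. Their total number is at most $\theta n_a\,nw$.
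2. **$|J\cap K_u|\le\theta m_a$.** A block contains at most $\theta m_a|I|$ such pairs. Their total number is at most $\theta m_a\,nw$.
3. **$|I|>n_a/\theta$.** The ranks of these blocks sum to at most $\theta nw/n_a$. They meet at most that many rectangles, so they contain at most $\theta m_a\,nw$ pairs of this depth.

The discarded fraction is at most $(2D+4)\theta w<1/2$. At least $n/4$ queries therefore retain a pair at depth $a$.

Take the block of a retained pair. By (4), the entries of $A$ on $Q_u\times K_u$ are $\gamma_ie^{\eta\langle\omega_i,z_j\rangle}$ with $\gamma_i\ge1/(8n)$. Restrict the block to this rectangle and divide row $i$ by $\gamma_i$. Its query points and key labels are norming by Lemma 3.2. Its error is at most $\eta^g$ by (6). Lemma 2.2 shows that the block has rank at least $R$.

Finally, its height satisfies $\theta n_a<|I|\le n_a/\theta$. These ranges are disjoint for different depths, because $n_{a+1}=\theta^4n_a$. No block is counted at two depths. The query cost is at least $nDR/4=\Omega(n\tau)$. ∎

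*Proof of the lower bound in Theorem 1.1.* Apply Theorem 1.2(2) with $w=P^{30}$. Either the key cost exceeds $nw\ge n\tau$, or the query cost is $\Omega(n\tau)$. ∎

*Proof of Theorem 1.3.* Take $D=t$ and $b=\lfloor(n/(t+1))^{1/t}\rfloor$, so that $b\ge\log^2n$. Set all offsets to zero. Give each leaf one query, with $\sigma=1/4$. At each node $u$ of depth $a\le t$, place the $b^{t-a}$ keys $(1+j/n)k_{u,0}$ for $0\le j<b^{t-a}$. Pad as before. Magnitudes are $O(n^4)$ and denominators are $O(n^5)$, so the input is admissible.

Ancestor scores lie in $[-1,0]$, and non-ancestor scores are at most $-b$. Thus (5) holds. Every cap matrix is one on ancestor pairs and zero on non-ancestor pairs.

Let $W$ be the number of nonzero entries of $\Psi$. At each node choose the key whose column has the fewest nonzero entries. Let $F_a$ be the set of summaries that are nonzero on a chosen key of depth $a$, and put $F_{<a}=\bigcup_{s<a}F_s$. Then

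$$|F_a|\le Wb^{a-t},\qquad|F_{<a}|\le2Wb^{a-1-t}.$$

Call a leaf *deficient at $a$* if its query reads no summary in $F_a\setminus F_{<a}$. Restricted to the chosen keys of depth $a$, the rows of all such queries span a space of dimension at most $|F_{<a}|$. On the other hand, leaves below distinct depth-$a$ nodes have independent restricted rows. Indeed, the columns of their ancestors form an identity matrix or a strictly diagonally dominant matrix.

The fraction of leaves deficient at $a$ is therefore at most $|F_{<a}|/b^a\le2W/b^{t+1}$. It is zero for $a=0$. The $t+1$ sets $F_a\setminus F_{<a}$ are disjoint, so every leaf is deficient at some depth. Hence $W\ge b^{t+1}/(2t)$. Since $b\ge t$, rounding down in the definition of $b$ changes $b^{t+1}$ by only a constant factor. This gives $W=\Omega(n^{1+1/t}/t^2)$. ∎

## 5 The matching approximations and their proof

Perturb the keys so that every four are affinely independent and no entry of $A$ changes by more than $2^{-P-1}$. We partition the perturbed matrix into frame blocks and then apply Lemma 2.3. Write $H_i=\max_j\langle q_i,k_j\rangle$ and $\ell=\lceil\log n\rceil$.

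We first recall the frames of [1]. Let a finite set $S$ have a full-dimensional hull with interior point $o$. Write its facet inequalities as $f\cdot(x-o)\le1$. The normals $f$ are the vertices of the polar polytope. Triangulating the polar's faces by diagonals gives $O(|S|)$ triangles, called *frames*, whose cones cover $\mathbb R^3$.

A frame $f_1,f_2,f_3$ lies in the polar face of a hull vertex $v$. A query $q=\sum_a\lambda_af_a$ in its cone satisfies

$$\langle q,v\rangle-\langle q,x\rangle=\sum_{a=1}^3\lambda_a\big(1-f_a\cdot(x-o)\big),\qquad\lambda_a\ge0. \tag{7}$$

Suppose the queries $I$ lie in this cone, the keys $J$ satisfy its three inequalities, and $\langle q_i,v\rangle\le H_i$ for all $i\in I$. By (7), $I\times J$ is then a frame block.

We use two standard theorems.

- **Nets [9].** In a finite weighted range space of bounded VC dimension, for each $h\ge2$, some $O(h\log h)$ elements meet every range with more than a $1/h$ fraction of the weight.
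- **Separators [11].** For each $\kappa\ge1$, a planar graph on $N$ vertices has $O(N/\sqrt\kappa)$ vertices whose removal leaves components of size at most $\kappa$.

The recursion in [1] may multiply the total number of keys by a constant at each level. Grouping frames almost removes this duplication.

**Lemma 5.1 (Splitting with little duplication).** Let $2\le r\le n$ and $h=(r\ell)^6$. Every set $K$ of $p\ge4$ keys has a full-dimensional sample with $O(h\log h)$ frames, partitioned into $O(r\log h)$ groups, with the following property. If $K_\Gamma$ is the set of keys violating an inequality of some frame in the group $\Gamma$, then

$$|K_\Gamma|\le p/r,\qquad\sum_\Gamma|K_\Gamma|\le(1+1/\ell)\,p.$$

*Proof.* Take a $1/h$-net for open halfspaces and add four keys. Each sampled facet inequality is violated by at most $p/h$ keys.

The adjacency graph of the frames is planar. Put $\kappa=\lfloor h/(3r)\rfloor$, and remove $O(\sqrt{rh}\log h)$ frames so that all remaining components have size at most $\kappa$. Treat each removed frame as a singleton. Merge the components and singletons greedily into groups of size at most $\kappa$, until at most one group has size at most $\kappa/2$. There are $O(r\log h)$ groups, and $|K_\Gamma|\le3\kappa p/h\le p/r$.

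Call a normal *shared* if it belongs to frames of two groups. The frames around a normal form a cycle, so a shared normal belongs to a removed frame. Hence only $O(p\sqrt{r/h}\log h)$ keys violate the inequality of a shared normal.

The normals violated by one key are the polar vertices in an open halfspace. They induce a connected subgraph, because each has an increasing edge path to the maximising face. Adjacent normals have a common frame. A key violating no shared normal therefore belongs to at most one $K_\Gamma$. The remaining keys contribute at most

$$O(r\log h)\cdot O(p\sqrt{r/h}\log h)\le p/\ell$$

memberships. ∎

Start with all queries and keys. At a node with key set $K$, apply Lemma 5.1 and assign each query to one frame whose cone contains it. Let $Q_\Gamma$ be the queries assigned to the group $\Gamma$. Output the *piece* $Q_\Gamma\times(K\setminus K_\Gamma)$, and recurse on $Q_\Gamma\times K_\Gamma$. When fewer than four keys remain, output each column separately. A single column is a frame block.

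The output partitions the matrix. Each query follows one path of length $O(\log n/\log r)$. At every depth, the key sets have total size at most $n(1+1/\ell)^\ell\le3n$.

*Proof of Theorem 1.2(1).* Split each piece according to the frames of its queries. The resulting rectangles are frame blocks, because their support vertices are keys. Each query lies in $O(\log n/\log r)$ of them. Their key sets have total size $O(n\ell h\log h)=O(n(rP)^8)$.

Apply Lemma 2.3 with the same $r$. Query loads are $O((\log n/\log r)(P/\log r)^3)$, and the key cost is $O(n(rP)^{12})$. Choose $r=\lfloor w^{1/30}\rfloor$. Since $P\le w^{1/30}$, the key cost is at most $nw$. ∎

For Theorem 1.1, one scan per frame is too expensive. We compress each piece by a second recursion.

**Lemma 5.2 (Compressing a piece).** Let $r=2$. Each piece $Q_\Gamma\times J$ has a partition into frame blocks $I'\times J'$ with

$$\sum(|I'|+|J'|)\le(|Q_\Gamma|+|J|)\log^{o(1)}n.$$

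*Proof.* Intersect all halfspaces of the group $\Gamma$ with a box containing the keys. The resulting polytope $\Pi$ is full-dimensional and contains $J$. By (7), every $x\in\Pi$ satisfies $\langle q_i,x\rangle\le H_i$ for every $i\in Q_\Gamma$.

Triangulate $\Pi$ into $O(h\log h)=\log^{O(1)}n$ tetrahedra. Assign each key of $J$ to one tetrahedron containing it. The weight of a tetrahedron is its number of assigned keys. An open halfspace meets a tetrahedron exactly when it contains one of the four vertices. The resulting range space has bounded VC dimension.

Put $y=2^{\lceil\sqrt{\log\log n}\rceil}$. For a nonempty current family of tetrahedra, take two $1/(3y)$-nets, one for unit weights and one for the key weights. The vertices of their members have a hull with $O(y\log y)$ frames. Assign the current queries to these frames.

For each frame, the tetrahedra satisfying all three inequalities contribute their keys to one output rectangle. It is a frame block because its support vertex lies in $\Pi$. Recurse with that frame's queries and the other tetrahedra. These make up at most a $1/y$ fraction of the current family, both in number and in weight.

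There are $O(\sqrt{\log\log n})$ levels. Queries follow single paths, and the total weight grows by a factor $O(\log y)$ per level. The output key sets therefore have total size

$$|J|\cdot O(y\log y)\cdot(O(\log y))^{O(\sqrt{\log\log n})}=|J|\log^{o(1)}n.\qquad∎$$

*Proof of the upper bound in Theorem 1.1.* With $r=2$, the outer recursion has $O(\log n)$ levels and $O(\log\log n)$ groups per node. By Lemma 5.2, it gives frame blocks with $n\log^{1+o(1)}n$ rows and columns in total. Lemma 2.3 multiplies this count by $O((P\log P)^3)$. Since $P\ge\log n$, the cost is at most $n\log n\cdot P^{3+o(1)}$. ∎

## 6 Scope and open questions

The lower bounds in Theorems 1.1 and 1.2 impose no geometric shape on the blocks and no polynomial form on their factors. Their proofs also allow blocks to overlap, provided that each block approximates $A$ on its own rectangle and every large entry is covered.

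They do not cover overlapping blocks that become accurate only after summation, as in the temperature interpolation of [10]. For such schemes we have only Theorem 1.3. Whether arbitrary two-factor approximations also need $n\log^{4-o(1)}n$ nonzero entries remains open. None of our bounds limits the time of an algorithm that builds summaries from other summaries.

The upper bounds count stored coefficients, and hence arithmetic operations per value vector. We have not shown that the blocks can be constructed within the same bounds. The optimal logarithmic factor on the word RAM is still unknown.

## A Polynomial estimates and rank

*Proof of Lemma 2.1.* Let $f$ be univariate of degree at most $m$. On any $m+1$ points of one $G_a$, each Lagrange basis polynomial has coefficients of magnitude at most $2^m/(4b^{-4})^m$. Since $m+1\le2^m$, interpolation gives $\|f\|\le b^{4m}\max|f|$ on those points. Thus at most $m$ points of $G_a$ have $|f|<b^{-4m}\|f\|$.

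Now substitute the variables of $F$ one at a time, as in the Schwartz–Zippel argument. At each step, apply the univariate bound to a coefficient polynomial of largest norm. For all but $m$ of the $b$ choices, the substitution reduces the norm by a factor of at most $b^{4m}$. Three substitutions prove the lemma. ∎

*Proof of Lemma 2.2.* Give the polynomials of degree at most $g$ the supremum norm on $U$. Each coefficient functional has norm at most $b^{25g}$. By Hahn–Banach, for each $|\alpha|\le g$ there is $\mu_\alpha\in\mathbb R^U$ with $\|\mu_\alpha\|_1\le b^{25g}$ such that

$$\sum_{\omega\in U}\mu_\alpha(\omega)\,\omega^{\alpha'}=\mathbf 1[\alpha=\alpha']\qquad(|\alpha'|\le g).$$

Choose $\nu_\alpha\in\mathbb R^V$ in the same way.

On the unit cubes, $e^{\eta\langle\omega,z\rangle}$ differs from $\sum_{|\alpha|\le g}\eta^{|\alpha|}\omega^\alpha z^\alpha/\alpha!$ by at most $e^{3\eta}(3\eta)^{g+1}/(g+1)!\le\eta^g$. An approximating matrix $B$ therefore satisfies

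$$\Big|\mu_\alpha^{\mathsf T}B\,\nu_{\alpha'}-\mathbf 1[\alpha=\alpha']\frac{\eta^{|\alpha|}}{\alpha!}\Big|\le2b^{50g}\eta^g=2b^{-60g}.$$

Keep only the indices of total degree at most $g/2$. There are $\binom{g/2+3}{3}\le b^g$ of them, and each has $\eta^{|\alpha|}/\alpha!\ge b^{-56g}$. The errors in one row sum to at most $2b^{-59g}$. The matrix $(\mu_\alpha^{\mathsf T}B\nu_{\alpha'})$ is thus strictly diagonally dominant. Its order is a lower bound on the rank of $B$. ∎

## B Laplace blocks with arbitrary coordinates

*Proof of Lemma 2.3.* First consider one factor $e^{-\lambda_iz_j}$. Put $\varepsilon=2^{-P-4}$, and let $s$ be the least power of two with $r^{-s}\le\varepsilon$. Then $2\le s=O(P/\log r)$.

Round each positive $\lambda$ down to an integer power $\lambda'$ of $1+1/r$, and put $\lambda'=0$ when $\lambda=0$. Rows with the same $\lambda'$ form a bin. Write $x=\lambda'z$. In a bin,

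$$e^{-\lambda z}=e^{-x}e^{-(\lambda-\lambda')z},\qquad0\le(\lambda-\lambda')z\le x/r.$$

Keeping $k$ Taylor terms of the second factor gives rank at most $k$ and error at most

$$e^{-x}(x/r)^k/k!\le\min\{r^{-k},(x/r)^k\}.$$

For each bin, divide the columns as follows. Every case has error at most $\varepsilon$.

1. Leave the columns with $x>P+4$ uncovered.
2. Use $s$ terms for $1/r<x\le P+4$.
3. For $j=1,\dots,\log s$, use $s/2^j$ terms for $r^{1-2^{j+1}}<x\le r^{1-2^j}$.
4. Use the constant one for $x\le r^{1-2s}$. Its error is at most $2x\le r^{-s}$.

The second and third cases give query load at most $2s$. For a fixed $z>0$, a range of $x$ with endpoint ratio $\varrho$ arises in $O(1+r\log\varrho)$ bins. The second case therefore gives key load $O(rs\log(rP))=O(rP\log P)$. Each of the $O(\log P)$ ranges in the third case gives key load $O(rs\log r)=O(rP)$.

In the fourth case, each row uses a prefix of the columns sorted by $z$. Write the length of this prefix in base $r$. Its nonzero digits split the prefix into at most $1+\log_rn$ intervals of the form $[ar^{k+1},\,ar^{k+1}+dr^k)$, with $1\le d<r$. Each column lies in at most $r(1+\log_rn)$ such intervals. An interval, together with all rows using it, forms a rank-one block.

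One factor thus has query loads $O(P/\log r)$ and key loads $O(rP\log P)$. Approximate the three factors of (3) separately, multiply the approximations entrywise, and intersect their rectangles. Ranks and loads at most multiply. Since the exact factors lie in $[0,1]$, the error is at most $(1+\varepsilon)^3-1\le2^{-P-1}$. Multiplying row $i$ by $\gamma_i$ increases neither rank nor error. ∎

## References

1. *Near-Linear Attention in Three Dimensions.* Manuscript, 2026.
2. J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
3. S. Alstrup, T. Husfeldt, and T. Rauhe. Marked ancestor problems. FOCS, 1998.
4. T. M. Chan and K. Tsakalidis. Optimal deterministic algorithms for 2-d and 3-d shallow cuttings. *Discrete & Computational Geometry*, 2016.
5. J. Erickson. New lower bounds for halfspace emptiness. FOCS, 1996.
6. S. Gupta, B. Huang, B. Saha, Y. Xu, and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. 2026.
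7. M. Fredman and M. Saks. The cell probe complexity of dynamic data structures. STOC, 1989.
8. W. Hackbusch. A sparse matrix arithmetic based on H-matrices. Part I. *Computing*, 1999.
9. D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
10. Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.
11. R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM Journal on Computing*, 1980.
12. V. Rokhlin. A fast algorithm for the discrete Laplace transformation. *Journal of Complexity*, 1988.
13. Y. Sui, J. Zhang, and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.
14. E. Tyrtyshnikov. Mosaic-skeleton approximations. *Calcolo*, 1996.

*Citation note.* The numbers 6 and 7 are interchanged in Section 1: Gupta et al. is entry 6, and Fredman and Saks is entry 7.
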